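# The Complexity of Robust Influence Maximization under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust influence maximization, each edge probability of a social network is known only up to an interval, and one seeks $k$ seeds with the best worst-case ratio to the optimal influence spread. Greedy algorithms have a guarantee in terms of the *gap ratio*, which compares the optimal spreads at the two ends of the intervals and can be tiny even when an almost perfectly robust seed set exists. We prove that this guarantee cannot be improved in polynomial time unless P = NP. Already for $k=1$, this holds for algorithms that may use $n^{1-\varepsilon}$ seeds and, unless NP = RP, for random seed sets. The previous lower bound allowed only a logarithmic factor more seeds. We further show that the robust seed sets can encode any monotone family in coNP, so that bi-criteria approximation within polynomial factors is $\Sigma_2^p$-hard. Finally, we determine how well the robust ratio can be estimated for fixed $k$ and cascades of polylogarithmic depth. We give an $\tilde O(\sqrt n)$-approximation algorithm, which also finds an approximately worst-case parameter vector, and we prove that the factor $n^{1/2-\varepsilon}$ is NP-hard.

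## 1 Introduction

*Influence maximization* asks for $k$ users of a social network whose adoption of a product or an idea will spread to as many others as possible. Kempe, Kleinberg and Tardos [12] showed that in the independent cascade model the greedy algorithm achieves a $(1-1/e)$-approximation. Their algorithm takes the influence probability of each edge as input. In applications these probabilities are learned from data and come with confidence intervals.

Chen, Lin, Tan, Zhao and Zhou [4], and in parallel He and Kempe [8], therefore introduced *robust influence maximization* (RIM). The input is a product $\Theta$ of intervals. The *robust ratio* of a seed set is the minimum, over $\theta\in\Theta$, of its spread divided by the optimal spread under $\theta$. The algorithm LUGreedy of [4] runs the greedy algorithm at the lower and at the upper endpoints. Its guarantee is proportional to the *gap ratio* between the spreads at these two extremes, and it does not improve when a much more robust seed set exists.

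Two questions were left open in [4]. Is there a better algorithm? And can one tell, for a given network, how large the best robust ratio is? He and Kempe [8] asked the related question of whether an approximately worst-case parameter vector can be found efficiently.

There were reasons to hope for a better algorithm. For an explicit list of parameter vectors, one gets essentially $1-1/e$ of the best robust ratio by using a logarithmic factor more seeds [8, 13], or by using a random seed set [3]. For intervals, the known hardness result [8] stops at $O(k\log n)$ seeds, while the known bi-criteria algorithm needs more than $n$. The range in between was open, as was the power of random seed sets.

In this paper we show that neither relaxation helps (Section 3). Even if some single node has robust ratio $1-\varepsilon$, it is hard to find $n^{1-\varepsilon}$ seeds, or a distribution over such sets, whose robust ratio beats the gap ratio by a factor $1+\varepsilon$. With exactly $k$ seeds, the threshold is $1-1/e$ times the gap ratio. Both statements hold at every value of the gap ratio. The reason is that independent intervals can simulate logical constraints between edges.

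We then turn to estimating the robust ratio (Section 4). Here a nontrivial algorithm exists. It raises the probabilities in a growing region that some node reaches much more often than the seed set does. For fixed $k$ and cascades of depth $\tau$ it is an $O(\tau\sqrt n)$-approximation, and the exponent $1/2$ is optimal already at logarithmic depth.

To summarize, our contributions are: (a) the exact polynomial-time threshold of RIM in terms of the gap ratio; (b) a universality theorem for robust seed sets, which makes bi-criteria approximation $\Sigma_2^p$-hard; and (c) an algorithm and a matching lower bound for estimating the robust ratio. The longer proofs are in the appendix.

### 1.1 Additional Related Work

The closest result is Theorem 2 of He and Kempe [8]. It rules out an $n^{1-\varepsilon}$-approximation for intervals with $c\,\varepsilon k\ln n$ seeds, for a small constant $c$. Its gap in the objective is larger than ours. Our results allow a nearly linear number of seeds, hold for $k=1$, and cover random seed sets. The same authors proved hardness of maximizing the difference between two spreads of the *same* seed set [7], which is a different objective.

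Lowalekar, Varakantham and Kumar [14] proposed a constraint generation heuristic for the regret version of the problem. Kalimeris, Kaplun and Singer [9] gave bi-criteria algorithms for the worst-case spread when the probabilities depend on a low-dimensional hyperparameter. For linear objectives with interval costs, minimax regret has a simple 2-approximation [10], and constant-factor lower bounds were obtained recently [11].

We borrow two proof ideas. The pruning step in Theorem 1 is the one used for membership comparable sets [1, 15]. The random cut in Lemma 6 is the one used by Duminil-Copin and Tassion [5] to prove sharpness of the percolation phase transition.

## 2 Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes. Under a parameter vector $\theta=(p_e)_{e\in E}$, each edge $e$ is *live* independently with probability $p_e$. Let $R(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. We write $S\to Z$ for the event $R(S)\cap Z\neq\emptyset$. For a budget $k$, put
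$$\sigma_\theta(S)=\mathbb E_\theta|R(S)|,\qquad \mathrm{OPT}_\theta=\max_{|T|\le k}\sigma_\theta(T).$$

A parameter space is a product $\Theta=\times_{e}[l_e,r_e]$ with rational endpoints. Its extreme vectors are $\theta^-=(l_e)$ and $\theta^+=(r_e)$. An edge "with probability $p$" has the interval $[p,p]$. For a set $S$ of any size, define
$$g(\Theta,S)=\min_{\theta\in\Theta}\frac{\sigma_\theta(S)}{\mathrm{OPT}_\theta},\qquad g^*(\Theta)=\max_{|S|\le k}g(\Theta,S).$$
The robust ratio of a random set $\tilde S$ is $\min_\theta \mathbb E[\sigma_\theta(\tilde S)]/\mathrm{OPT}_\theta$, as in [4].

**Problem 1 (RIM).** Given $G$, $\Theta$ and $k$, find $k$ seeds with the largest robust ratio. A *bi-criteria* algorithm may output more seeds, while $\mathrm{OPT}_\theta$ still refers to $k$.

**Problem 2 (Robust Ratio Estimation).** Given also a nonempty set $S$ with $|S|\le k$, find $\theta\in\Theta$ and $T$ with $|T|\le k$ that minimize $\sigma_\theta(S)/\sigma_\theta(T)$. The minimum is $g(\Theta,S)$.

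We define the *gap ratio* as
$$\alpha^*(\Theta)=\mathrm{OPT}_{\theta^-}/\mathrm{OPT}_{\theta^+}.$$
The gap ratio of [4] uses greedy sets in place of optimal ones, and the two agree for $k=1$. By monotonicity, $g(\Theta,S)\ge\sigma_{\theta^-}(S)/\mathrm{OPT}_{\theta^+}$. So, up to sampling error, LUGreedy has robust ratio at least $(1-1/e)\alpha^*$, and at least $\alpha^*$ when $k=1$. Running the greedy algorithm on $\theta^-$ for $\lceil k\ln(1/\varepsilon)\rceil$ steps gives $(1-\varepsilon)\alpha^*$.

**Example 1.** Let $G$ be an out-star with all intervals $[0,1]$, and let $k=1$. The center has robust ratio $1$, while $\alpha^*=1/n$. Thus the gap ratio can underestimate $g^*$ by a factor $n$.

We use four published results.

- **Independent set [17].** A CNF formula can be mapped in polynomial time to a graph on $\nu\ge2$ vertices and an integer $\kappa\ge1$. The independence number is at least $\kappa$ if the formula is satisfiable, and at most $\kappa/\sqrt\nu$ otherwise.
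- **Maximum coverage [6].** For fixed $\varepsilon>0$, a CNF formula can be mapped in polynomial time to a set system and an integer $k'$. If the formula is satisfiable, some $k'$ sets cover all elements. Otherwise any $k'$ sets cover at most a fraction $1-1/e+\varepsilon$.
- **Monotone minimum weight word [16].** Say that a circuit $F$ *describes* the family $\mathcal F=\{I\subseteq[m]: F(\mathbf 1_I,y)=1\text{ for all }y\}$. For some constant $c_1>0$ the following is $\Sigma_2^p$-hard. Given $k\ge1$ and a circuit $F$ describing a nonempty family closed under supersets, distinguish whether $\mathcal F$ has a member of size at most $k$, or only members of size greater than $k|F|^{c_1}$.
- **BK inequality [2].** The probability that several increasing events occur on disjoint sets of live edges is at most the product of their probabilities.

## 3 Hardness of RIM

### 3.1 Optimality of Lower-Upper Greedy

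**Theorem 1.** *Fix rational $\alpha,\varepsilon\in(0,1)$. Consider instances on acyclic graphs, with no path of more than 12 edges, that are promised to satisfy $g^*(\Theta)\ge1-\varepsilon$. Unless P = NP, no polynomial-time algorithm does any of the following.*

1. *Whenever $k=1$ and $|\alpha^*(\Theta)-\alpha|\le\varepsilon$, it outputs at most $n^{1-\varepsilon}$ seeds with robust ratio at least $(1+\varepsilon)\alpha^*(\Theta)$.*
2. *Whenever $|\alpha^*(\Theta)-\alpha|\le\varepsilon$, it outputs at most $k$ seeds with robust ratio at least $(1-1/e+\varepsilon)\alpha^*(\Theta)$.*
3. *Whenever $k=1$, it outputs at most $n^{1-\varepsilon}$ seeds with robust ratio at least $n^{-c}$. Here $c>0$ is a constant depending only on $\varepsilon$.*

*Unless NP = RP, the same holds for randomized algorithms, with the output evaluated as a random seed set.*

The first two cases match the greedy guarantees of Section 2. The third rules out bi-criteria approximation within any constant or polylogarithmic factor. For $k=1$ there are only $n$ candidate solutions, and ordinary influence maximization is solved to any accuracy by sampling. The hardness in Cases 1 and 3 therefore comes entirely from the intervals.

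### 3.2 Simulating Constraints with Intervals

The adversary who picks $\theta$ sets each edge separately. For a reduction, we want every edge that it opens for the benchmark to force open a second edge that helps our seeds. Identifying the two edges does not work, because a cascade that has crossed an edge does not remember where it came from.

Our solution is to let two edges $(x,y)$ and $(x',y')$ share a *bundle* of $N$ edges $(u_j,v_j)$, each with interval $[0,1]$. For each $j$ we add four edges, with the probabilities shown:
$$x\xrightarrow{\ \Lambda/N\ }u_j,\qquad v_j\xrightarrow{\ 1\ }y,\qquad x'\xrightarrow{\ 1\ }u_j,\qquad v_j\xrightarrow{\ \lambda/N\ }y'. \tag{1}$$
Here $1\ll\lambda\ll\Lambda\ll N$. If the adversary opens enough of the bundle for $x'$ to reach $y'$ with noticeable probability, then $x$ is very likely to reach $y$. But $x$ reaches $y'$ with probability at most $\lambda\Lambda/N$, since two sparse random choices must collide. The crossing from $x'$ to $y$ is still possible. We will make it harmless by giving $y$ a much smaller value than $y'$.

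The constraints to be simulated are given by a *switch system* $\Sigma$. It consists of a nonempty set $B$ of switches and two disjoint directed multigraphs $A$ and $C$, as follows.

- Each switch labels exactly one edge of $A$ and exactly one edge of $C$. Unlabelled edges of $A$ are always live. Unlabelled edges of $C$ have given probabilities.
- $A$ contains a *guard* $s_0$, *inputs* $s_1,\dots,s_m$, an *alarm* $a$ and a *door* $d$. The *entry nodes* $s_0,\dots,s_m$ have no in-edges. There is no path from $s_0$ to $d$, and none from an input to $a$.
- $C$ contains a start node $c_0$ and an end node $z$.

For $X\subseteq B$, make the edges with labels in $X$ live and delete the other labelled edges. Call $X$ *quiet* if $s_0$ does not reach $a$. Let $Y(X)$ be the set of $i\in[m]$ for which $s_i$ reaches $d$, and let $\pi(X)$ be the probability that $c_0$ reaches $z$. A set $I\subseteq[m]$ is *$\zeta$-safe* if every quiet $X$ with $Y(X)\cap I=\emptyset$ has $\pi(X)\le\zeta$. Write $S_I=\{s_0\}\cup\{s_i:i\in I\}$.

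**Lemma 2.** *Let $\Sigma$ be a switch system and let $1/\eta\ge2$ be an integer. There is an integer $q=\mathrm{poly}(|\Sigma|,1/\eta)$ such that, for every integer $N\ge q$, one can build in time $\mathrm{poly}(N)$ a network with intervals, called a gate. It has at most $qN$ nodes, including the entry nodes, which have no in-edges, and an output $o$, which has no out-edges. It has the following properties.*

*(a) If $I$ is $(\eta^2/40)$-safe, then under every $\theta$ the probability that $S_{[m]}$ reaches $o$ and $S_I$ does not is at most $\eta$.*

*(b) For each quiet $X$ there is a vector $\theta_X$ under which $S_{[m]\setminus Y(X)}$ reaches $o$ with probability at most $q/N$, and has spread at most $q$. For $X=\emptyset$ this vector is $\theta^-$.*

*(c) If in addition $\pi(X)\ge1/2$, then under $\theta_X$ each $s_i$ with $i\in Y(X)$ reaches $o$ with probability at least $1-\eta$.*

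With one input, this gives a gate in which the input can outperform the guard exactly when a formula is satisfiable.

**Lemma 3.** *For a CNF formula $\varphi$ and an integer $1/\eta\ge2$, there is $q=\mathrm{poly}(|\varphi|,1/\eta)$ such that for every $N\ge q$ one can build, in time $\mathrm{poly}(N)$, a $\varphi$-gate with entry nodes $s_0,s_1$ and at most $qN$ nodes. It is acyclic, its paths have at most 11 edges, and:*

*(a) If $\varphi$ is unsatisfiable, then $\Pr_\theta[s_1\to o,\ s_0\not\to o]\le\eta$ for every $\theta$.*

*(b) If $\varphi$ is satisfiable, there is an "active" vector under which $\Pr[s_1\to o]\ge1-\eta$, $\Pr[s_0\to o]\le q/N$ and $\sigma(s_0)\le q$.*

*(c) Under $\theta^-$ neither entry node reaches $o$, and $\sigma(s_0)\le q$.*

To prove Theorem 1, we give many candidate seeds a common guard and give each its own formula. If exactly one formula is satisfiable, its candidate is almost perfectly robust. A seed set that avoids this candidate and its gates does essentially no better than the gap ratio. A better algorithm would therefore let us discard one formula from any long list, and this suffices to decide satisfiability.

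### 3.3 Discussion on the Robust Seed Sets

The same gate shows that robust seed sets have essentially no structure beyond monotonicity.

**Theorem 4 (universality).** *Let a circuit $F$ describe a nonempty family $\mathcal F\subseteq2^{[m]}$ that is closed under supersets and does not contain $\emptyset$. For $\varepsilon\in(0,1/2)$, one can build in time $\mathrm{poly}(|F|,1/\varepsilon)$ a graph containing nodes $s_1,\dots,s_m$, and a parameter space with all intervals of width at most $\varepsilon$, such that for every budget $1\le k\le m$ and every $S\subseteq V$ with $|S|\le m$,*
$$g(\Theta,S)\ge1-\varepsilon\ \text{ if }\{i\in[m]:s_i\in S\}\in\mathcal F,\qquad g(\Theta,S)\le\varepsilon\ \text{ otherwise.}$$

**Corollary 5.** *For some constant $c>0$, it is $\Sigma_2^p$-hard to distinguish $g^*(\Theta)\ge1-n^{-c}$ from the case that every set of at most $kn^c$ nodes has robust ratio at most $n^{-c}$. This holds even if all intervals have width at most $n^{-c}$.*

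*Proof.* Take an instance $(F,k)$ of monotone minimum weight word. We may assume $k\le m$, and removing $\emptyset$ from $\mathcal F$ does not change the answer. Apply Theorem 4 with $\varepsilon=1/|F|$. In the negative case $k|F|^{c_1}<m$, because $[m]\in\mathcal F$. So the theorem covers all sets of at most $k|F|^{c_1}$ nodes. Since $n\le\mathrm{poly}(|F|)$, we can choose $c$ with $n^c\le\min\{|F|,|F|^{c_1}\}$. ∎

Membership in $\mathcal F$ can be tested with one NP query. Hence an algorithm with an NP oracle that, in the positive case, finds $kn^c$ seeds of robust ratio above $n^{-c}$ would give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Unless the polynomial hierarchy collapses, even polynomially many calls to an exact integer programming solver do not yield a bi-criteria approximation.

## 4 Estimating the Robust Ratio

We say that $\Theta$ has *depth* $\tau\ge1$ if, for every $\theta\in\Theta$, with probability at least $1-n^{-2}$ all shortest live paths have at most $\tau$ edges. The algorithm below does not need to know $\tau$.

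### 4.1 Region Growing Algorithm

Fix the seed set $S$. For $U\subseteq V$, let $\theta[U]$ take the upper endpoint on edges whose tail is in $U$, and the lower endpoint elsewhere. Write $\sigma_U$ for $\sigma_{\theta[U]}$. For a root node $t$ and $Z\subseteq V$, define
$$\rho_U(Z)=\sum_{u\in Z}\Pr_{\theta[U]}[t\to u],\qquad H(Z)=\Pr_{\theta^-}[S\to Z].$$
Thus $\rho_U(Z)$ measures how much the root uses $Z$, and $H(Z)$ measures how exposed $Z$ is to the seeds.

**Algorithm 1: RegionGrow$(G,\Theta,S)$**

1. Record the pair $(\theta^-,S)$ and the pairs $(\theta^-,\{v\})$ for all $v\in V$.
2. For each root $t\in V$, start with $U=\emptyset$ and repeat until $U=V$:
   - find a nonempty $Z\subseteq V\setminus U$ maximizing $\rho_U(Z)/(H(Z)+n^{-2})$;
   - set $U\gets U\cup Z$, and record $(\theta[U],\{v\})$ for all $v\in V$.
3. Return the recorded pair $(\theta,T)$ minimizing $\sigma_\theta(S)/\sigma_\theta(T)$.

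All quantities are estimated by simulation, with one fixed sample for $H$ and fresh samples for the others. By Hoeffding's inequality and a union bound, polynomially many samples give the following with probability at least $1-2^{-n}$. The estimates of $H(Z)$ and $\rho_U(Z)$ have additive error at most $n^{-2}/10$, for all $Z$ and all $U$ encountered. The spreads in Step 3 have relative error at most $1/10$.

The estimate of $\rho_U$ is additive in $Z$, and that of $H$ is a coverage function. So the maximization in Step 2 can be done in polynomial time, by binary search on the ratio and submodular minimization.

The analysis rests on two lemmas. The first says that raising a region of small exposure gives the seeds little.

**Lemma 6.** *If $\Theta$ has depth $\tau$ and $H(U)\le1/2$, then*
$$\sigma_U(S)\le\sigma_{\theta^-}(S)+2\big(\tau H(U)+1/n\big)\max_v\sigma_U(v).$$

The second says that, while the root is far from its potential spread, the region can be extended cheaply.

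**Lemma 7.** *Let $\Theta$ have depth $\tau$, let $\theta\in\Theta$, and suppose $\sigma_U(t)\le\sigma_\theta(t)/2$. Then some nonempty $Z\subseteq V\setminus U$ satisfies*
$$\frac{\rho_U(Z)}{H(Z)+n^{-2}}\ge\frac{\sigma_\theta(t)}{8\tau\,\sigma_\theta(S)}.$$

**Theorem 8.** *Let $\Theta$ have depth $\tau$ and let $1\le|S|\le k$. RegionGrow runs in polynomial time, and with probability at least $1-2^{-n}$ its output $(\theta,T)$ satisfies*
$$g(\Theta,S)\le\frac{\sigma_\theta(S)}{\sigma_\theta(T)}\le70\,\tau\sqrt{kn}\cdot g(\Theta,S).$$

*Proof.* The first inequality holds for every recorded pair. For the second, let $\theta^*$ attain the minimum in $g(\Theta,S)$, and let $t$ be a best single node under $\theta^*$. Put $\xi=\sigma_{\theta^*}(S)$ and $W=\sigma_{\theta^*}(t)$. Since $\mathrm{OPT}_{\theta^*}\le\min\{kW,n\}\le\sqrt{knW}$, we have
$$\xi/\sqrt W\le\sqrt{kn}\cdot g(\Theta,S).$$
Step 3 loses at most a factor 2. So it suffices to find a recorded pair of ratio at most $35\tau\xi/\sqrt W$.

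If $\sqrt W<32\tau\xi$, the pair $(\theta^-,S)$, which has ratio 1, will do. Otherwise $\mu:=W/(8\tau\xi)\ge1$ and $h:=\sqrt W/\tau\le W/2$.

Let $\emptyset=U_0\subset U_1\subset\cdots$ be the sets built for the root $t$, and let $Z_i=U_{i+1}\setminus U_i$. Let $j$ be the first index with $\sigma_{U_j}(t)\ge h$. It exists because $\sigma_V(t)\ge W$.

For $i<j$, Lemma 7 gives a set whose ratio in Step 2 is at least $\mu$. Its estimated ratio is at least $(\mu-0.1)/1.1$. So the true ratio of the chosen set $Z_i$ is at least $0.9(\mu-0.1)/1.1-0.1\ge\mu/2$. The sets $Z_i$ are disjoint and $\rho_U$ increases with $U$. Hence, if $j\ge1$,
$$H(U_j)\le\sum_{i<j}H(Z_i)\le\frac2\mu\sum_{i<j}\rho_{U_i}(Z_i)\le\frac2\mu\,\sigma_{U_{j-1}}(t)\le\frac{2h}\mu=\frac{16\xi}{\sqrt W}\le\frac12.$$
If $j=0$, then $H(U_j)=0$. In both cases Lemma 6 and $\sigma_{\theta^-}(S)\le\xi$ give
$$\frac{\sigma_{U_j}(S)}{\max_v\sigma_{U_j}(v)}\le\frac\xi h+\frac{32\tau\xi}{\sqrt W}+\frac2n\le\frac{35\tau\xi}{\sqrt W}.\qquad∎$$

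For fixed $k$, running the algorithm on every seed set estimates the best robust ratio $g^*(\Theta)$ within a factor $O(\tau\sqrt n)$.

### 4.2 A Matching Lower Bound

**Theorem 9.** *Fix $k\ge1$ and $\varepsilon\in(0,1/2)$. A CNF formula $\varphi$ can be mapped in polynomial time to an acyclic instance with a node $s_0$, in which all paths have $O(\log n)$ edges, such that:*

1. *if $\varphi$ is unsatisfiable, then $g(\Theta,\{s_0\})\ge1/2$;*
2. *if $\varphi$ is satisfiable, then $g^*(\Theta)\le n^{-1/2+\varepsilon}$.*

Thus, for fixed $k$ and polylogarithmic depth, the best approximation factor for both $g(\Theta,S)$ and $g^*(\Theta)$ is $n^{1/2\pm o(1)}$, unless NP = RP.

The theorem also limits solution-dependent bounds. Unless NP = coNP, there is no system of short, efficiently checkable certificates that proves $g(\Theta,S)>n^{-1/2+\varepsilon}$ for all seed sets of robust ratio at least $1/2$.

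## 5 Conclusion

We have shown that the gap ratio is the computational limit of robust influence maximization over intervals. In the worst case, extra seeds and randomization do not get past it, even when an almost perfect solution is promised. This supports the approach of [4] of narrowing the intervals by sampling. We have also found the optimal exponent for estimating the robust ratio when cascades are shallow and the budget is fixed.

Several questions remain. We do not know the exponent of estimation for deep cascades or growing budgets, and we have not optimized the constants $c$ in Section 3. Our gate relies on directed edges and independent activations, so undirected networks and the linear threshold model may behave differently.

## Appendix A. Proof of Lemmas

### Proof of Lemma 2

*Construction.* Let $b=|B|$, and set
$$\zeta=\frac{\eta^2}{40},\quad\delta=\frac{\zeta\eta}8,\quad J=\frac4{\delta\eta},\quad\lambda=8b,\quad\beta=\frac{\zeta}{b\lambda},\quad\Lambda=\frac b{\beta\delta\zeta}.$$
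We take $q$ to be a sufficiently large polynomial. In particular, $N\ge b\lambda\Lambda/(\delta\zeta)$.

A *cell* is built from a copy of $A$ and a copy of $C$. For each switch, replace its edge $(x,y)$ in $A$ and its edge $(x',y')$ in $C$ by a bundle as in (1). Then add three edges:

- the *door edge* $(d,c_0)$, with probability $\delta$;
- the edge $(a,o)$, with probability $\zeta$;
- the edge $(z,o)$, with probability 1.

The gate consists of $J$ cells that share only the entry nodes and $o$. Every path from an entry node to $o$ lies in one cell, and different cells are independent.

*Paths in a cell.* A switch *works in $A$* if some path $x,u_j,v_j,y$ is live. It *works in $C$* if some path $x',u_j,v_j,y'$ is live. Let $\bar p$ be the average of $\theta$ over its bundle. Then it works in $A$ with probability at least $1-e^{-\Lambda\bar p}$, and in $C$ with probability between $1-e^{-\lambda\bar p}$ and $\lambda\bar p$.

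The cell *leaks* if, for some switch and some $j$, both $(x,u_j)$ and $(v_j,y')$ are live. This has probability at most $b\lambda\Lambda/N\le\delta\zeta$.

Without a leak, the door edge is the only live passage from $A$ to $C$. A simple path uses it at most once. So every simple live path from an entry node to $o$ has one of three types:

1. It avoids the door edge. Then it avoids $C$ and ends with $(a,o)$, so it starts at $s_0$.
2. It uses the door edge and ends with $(a,o)$.
3. It uses the door edge, and then goes from $c_0$ to $z$ by unlabelled edges of $C$ and switches that work in $C$.

*Part (a).* Fix $\theta$ and a cell. Let $f$ be the probability that $S_I$ reaches $o$ in this cell. Let $\Delta$ be the probability that $S_{[m]}$ does so and $S_I$ does not. The latter event requires a leak or a live door edge, so $\Delta\le2\delta$.

Let $X$ be the set of switches with $\bar p\ge\beta$ in this cell. They all work in $A$, except with probability at most $be^{-\Lambda\beta}\le\delta\zeta$. Since $I$ is $\zeta$-safe, one of the following cases holds.

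- $X$ is not quiet. Then $f\ge\zeta(1-\delta\zeta)\ge\zeta/2$, so $\Delta\le2\delta\le\eta f/2$.
- $Y(X)$ meets $I$. If there is no leak and all switches of $X$ work in $A$, then $S_I$ reaches $d$ and can follow any path of type 2 or 3 from there. So $\Delta\le2\delta\zeta$.
- $\pi(X)\le\zeta$. Some switch outside $X$ works in $C$ with probability at most $b\lambda\beta=\zeta$. Adding the probabilities of a leak, a path of type 2 and a path of type 3 gives $\Delta\le\delta\zeta+\delta\zeta+2\delta\zeta$.

In all cases $\Delta\le\eta f/2+4\delta\zeta$. Index the cells by $i$. The probability in (a) is at most
$$\sum_{i}\Delta_i\prod_{i'\ne i}(1-f_{i'})\le\frac\eta2\sum_if_i\prod_{i'\ne i}(1-f_{i'})+4J\delta\zeta\le\frac\eta2+\frac{16\zeta}\eta\le\eta.$$
Here the second sum is at most 1, being the probability that $S_I$ reaches $o$ in exactly one cell.

*Part (b).* Let $\theta_X$ be 1 on the bundles of $X$ and 0 on the other bundles, in every cell. In a cell without a leak, $S_{[m]\setminus Y(X)}$ reaches neither $a$ nor $d$, and hence neither $C$ nor $o$. So it reaches $o$ with probability at most $Jb\lambda\Lambda/N\le q/N$.

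In such a cell it reaches only nodes of $A$ and pairs $u_j,v_j$ for which $(x,u_j)$ is live. A cell has at most $|\Sigma|+2bN+1$ nodes. So the spread is at most
$$J\Big(|\Sigma|+2b\Lambda+\frac{b\lambda\Lambda}N\,(|\Sigma|+2bN+1)\Big)\le q.$$

*Part (c).* In a given cell, all switches of $X$ work in both graphs, except with probability at most $2be^{-\lambda}\le1/4$. So $s_i$ reaches $o$ in that cell with probability at least $\delta(\pi(X)-1/4)\ge\delta/4$. It fails in all cells with probability at most $e^{-J\delta/4}=e^{-1/\eta}\le\eta$. ∎

### Proof of Lemma 3

Let $\zeta=\eta^2/40$, and apply the independent set reduction to $\varphi$. The independence number is multiplicative under the lexicographic product. Take the smallest power $j\ge1$ with $\nu^{j/2}\ge1/\zeta$, and rename $\kappa^j$ as $\kappa$. This gives a graph $G'$ on at most $\nu/\zeta^2$ vertices. Its independence number is at least $\kappa$ if $\varphi$ is satisfiable, and at most $\zeta\kappa$ otherwise.

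Use two switches $v^1,v^2$ for each vertex $v$ of $G'$.

- In $A$, the edge $(s_0,a_v)$ has label $v^1$ and the edge $(a'_v,a)$ has label $v^2$. The unlabelled edges are $(s_1,d)$, and $(a_v,a'_w)$ for all ordered pairs of adjacent vertices $v,w$.
- In $C$, the edge $(c_0,c_v)$ is unlabelled and has probability $1/\kappa$. The edge $(c_v,c'_v)$ has label $v^1$, and $(c'_v,z)$ has label $v^2$.

Always $Y(X)=\{1\}$. Let $V_X=\{v:v^1,v^2\in X\}$. Then $\pi(X)=1-(1-1/\kappa)^{|V_X|}$, and $V_X$ is independent whenever $X$ is quiet.

If $\varphi$ is unsatisfiable, every quiet $X$ has $\pi(X)\le|V_X|/\kappa\le\zeta$. So $I=\emptyset$ is $\zeta$-safe, and Lemma 2(a) gives (a). If $\varphi$ is satisfiable, the switches of an independent set of size $\kappa$ form a quiet set with $\pi\ge1-1/e$. Then Lemma 2(b,c) gives (b).

Every path from an entry node to $o$ crosses a bundle, and $X=\emptyset$ is quiet, which gives (c). Finally, all edges respect the following order of 12 layers: the entry nodes; $d$; $c_0$; the $c_v$; the tails of the first bundles; their heads; the $a_v$ and $c'_v$; the $a'_v$; the tails of the second bundles; their heads; $a$ and $z$; and $o$. ∎

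### Proof of Lemma 6

An edge is *pivotal* for an event if changing its state changes whether the event occurs. This does not depend on the edge's own state. A live edge that is pivotal for $S\to Z$ lies on every live path from $S$ to $Z$, and in particular on a shortest one. Counting such edges gives, for all $\theta\in\Theta$ and all $Z$,
$$\sum_ep_e\Pr_\theta[e\text{ is pivotal for }S\to Z]\le\tau\Pr_\theta[S\to Z]+1/n. \tag{2}$$

For $Q$ with $S\subseteq Q\subseteq V\setminus U$, let
$$\phi(Q)=\sum_{(u,v)\in E:\ u\in Q,\ v\notin Q}l_{uv}\Pr_{\theta^-}[S\to u\text{ inside }Q].$$
Under $\theta[U]$, edges with tail in $Q$ have their lower probabilities. A simple live path from $S$ either stays in $Q$ or has a first edge leaving $Q$. Splitting it at this edge and using the BK inequality gives
$$\sigma_U(S)\le\sigma_{\theta^-}(S)+\phi(Q)\max_v\sigma_U(v).$$

It remains to find $Q$ with $\phi(Q)$ small. Sample the edges under $\theta^-$, and let $\mathbf Q$ be the set of nodes that do not reach $U$. The event $\mathbf Q=Q$ says that all edges leaving $Q$ are blocked, and that every node outside $Q$ reaches $U$ within $V\setminus Q$. It is therefore independent of the edges inside $Q$. Hence
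$$\mathbb E\big[\phi(\mathbf Q)\,\mathbf 1_{S\subseteq\mathbf Q}\big]=\sum_{(u,v)\in E}l_{uv}\Pr_{\theta^-}[S\subseteq\mathbf Q,\ S\to u\text{ inside }\mathbf Q,\ v\notin\mathbf Q].$$
On the event on the right, $(u,v)$ is pivotal for $S\to U$. By (2), the sum is at most $\tau H(U)+1/n$. Since $\Pr[S\subseteq\mathbf Q]=1-H(U)\ge1/2$, some admissible $Q$ has $\phi(Q)\le2(\tau H(U)+1/n)$. ∎

### Proof of Lemma 7

All probabilities in this proof are under $\theta$. We first bound the spread of a fresh cascade started from the outcome of an earlier one:
$$\mathbb E\big[\sigma_\theta(R(S))\big]\le3\tau\,\sigma_\theta(S). \tag{3}$$
For a fixed set $Q$, considering the last edge on which a path leaves $Q$ gives
$$\sigma_\theta(Q)\le|Q|+\sum_{w\notin Q}\ \sum_{(u,v)\in E:\ u\in Q,\ v\notin Q}p_{uv}\Pr[v\to w\text{ inside }V\setminus Q].$$
The event $R(S)=Q$ depends only on edges with tail in $Q$, so it is independent of the event in brackets. When both occur, $(u,v)$ is pivotal for $S\to w$. Multiply by $\Pr[R(S)=Q]$, sum over $Q$, and apply (2) for each $w$. This bounds the left side of (3) by $(\tau+1)\sigma_\theta(S)+1\le3\tau\sigma_\theta(S)$.

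Next, a simple live path from $t$ either stays in $U$ or has a first node $u\notin U$. Up to that node it uses only edges with tail in $U$, on which $\theta\le\theta[U]$. By the BK inequality,
$$\sigma_\theta(t)\le\sigma_U(t)+\sum_{u\notin U}\rho_U(\{u\})\,\sigma_\theta(u).$$
Let $Z_y=\{u\notin U:\sigma_\theta(u)>y\}$. The last sum equals $\int_0^n\rho_U(Z_y)\,dy$, so this integral is at least $\sigma_\theta(t)/2$.

On the other hand, $H(Z_y)\le\Pr[S\to Z_y]\le\Pr[\sigma_\theta(R(S))>y]$. By (3),
$$\int_0^n\big(H(Z_y)+n^{-2}\big)\,dy\le3\tau\sigma_\theta(S)+1/n\le4\tau\sigma_\theta(S).$$
Comparing the two integrals, some $Z_y$ has the claimed ratio. It is nonempty because this ratio is positive. ∎

## Appendix B. Proof of Theorem 1

Suppose that one of the three algorithms exists. We use it to decide whether a sufficiently long CNF formula $\varphi$ is satisfiable.

*Parameters.* In Cases 1 and 3, let $k=1$ and $\gamma=1$. In Case 3, also set $\alpha=1/|\varphi|$.

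In Case 2, apply the maximum coverage reduction to $\varphi$ with error $\varepsilon/4$. We may assume $k'\ge4/\varepsilon$, since otherwise exhaustive search decides $\varphi$. Let $k=k'+1$ and $\gamma=1-1/e+\varepsilon/2$. The best $k$ sets cover at most $1+1/k'$ times as much as the best $k'$ sets. So if $k$ sets cover more than a fraction $\gamma$ of the elements, then $\varphi$ is satisfiable.

In all cases let $P=\lceil100k/(\varepsilon\alpha)\rceil$ and $\eta=1/P$.

*The instance.* Let $\varphi_1,\dots,\varphi_M$ be formulas obtained from $\varphi$ by fixing some variables. The number $M$ is chosen below. We use Lemma 3 with a common value of $q$ and with $N=qP$.

- There are a guard $s_0$ and candidates $t_1,\dots,t_M$. Each candidate has an edge of probability 1 to $s_0$.
- There are $W$ *leaves*, which have no out-edges. They are split into a *base* of size $\alpha W$ and $P$ equal *blocks*.
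- For each $i\in[M]$ and $p\in[P]$ there is a $\varphi_i$-gate with guard $s_0$ and input $t_i$. Its output has an edge with interval $[0,1]$ to every leaf of block $p$.
- In Cases 1 and 3, $s_0$ has edges of probability 1 to the whole base. In Case 2, the base is divided equally among the elements of the set system. Each set then has a node with edges of probability 1 to the leaves of its elements.

The graph is acyclic and its paths have at most 12 edges. Let $V_i$ consist of all nodes of the $\varphi_i$-gates other than $s_0$, including $t_i$. These sets are disjoint.

Let $n_0$ be the number of nodes that are not leaves. Take $W$ to be $n_0P$ times the denominator of $\alpha$, multiplied in Case 2 by the number of elements. Then all sizes are integers, $n_0\le\eta W$, and $n\le M\cdot\mathrm{poly}(|\varphi|)$.

Let $K$ be the number of seeds the algorithm may use, which is $n^{1-\varepsilon}$ or $k$. By the bound on $n$, we can fix $M=\mathrm{poly}(|\varphi|)$ so that $K\le\eta M$. In particular, $K\le\eta W$.

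*The promises.* Assume for now that exactly one formula $\varphi_i$ is satisfiable. Then $\varphi$ is satisfiable. Let $S^*$ consist of $t_i$, together with $k'$ covering sets in Case 2. It always reaches $s_0$ and the base.

Under any $\theta$, each node reaches in expectation at most $\eta W$ leaves that $S^*$ does not reach. For $t_j$ with $j\ne i$, this follows by applying Lemma 3(a) to each block. A gate node other than an entry node reaches at most one block, and a leaf reaches only itself. The remaining nodes reach no such leaves. Counting also the $n_0$ other nodes,
$$\mathrm{OPT}_\theta\le\sigma_\theta(S^*)+(k+1)\eta W.$$
Since $\sigma_\theta(S^*)\ge\alpha W$, we get $g^*(\Theta)\ge1-\varepsilon$.

Let $\theta_i$ make the $\varphi_i$-gates active, set the edges leaving their outputs to 1, and take the lower endpoint everywhere else. Then
$$(1-\eta)W\le\mathrm{OPT}_{\theta_i}\le\mathrm{OPT}_{\theta^+}\le(1+\eta)W,\qquad\alpha W\le\mathrm{OPT}_{\theta^-}\le(\alpha+2\eta)W.$$
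Hence $(1-\eta)\alpha\le\alpha^*(\Theta)\le\alpha+4\eta$, and all promises hold.

In Case 3, $n$ is bounded by a polynomial in $|\varphi|$ that depends only on $\varepsilon$. So for a suitable $c$ we have $n^{-c}\ge3/|\varphi|\ge(1+\varepsilon)\alpha^*(\Theta)$. In every case, therefore, the possibly random output $S$ satisfies
$$\mathbb E[\sigma_{\theta_i}(S)]\ge(\gamma+\varepsilon/2)\,\alpha^*(\Theta)\,(1-\eta)W\ge(\gamma\alpha+\varepsilon\alpha/2-3\eta)W. \tag{4}$$

*What the output reveals.* Call $S$ a *witness* if we are in Case 2 and its set nodes cover more than a fraction $\gamma$ of the elements. Suppose that $S$ is not a witness and misses $V_i$. Then it can enter the active gates only through $s_0$. By Lemma 3(b), it reaches each of their outputs with probability at most $\eta$. So
$$\sigma_{\theta_i}(S)\le\gamma\alpha W+\eta W+n_0+K\le(\gamma\alpha+3\eta)W.$$
Every spread is at most $2W$, and $\varepsilon\alpha/2\ge50\eta$. Comparing with (4) gives
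$$\Pr[S\text{ is a witness or meets }V_i]\ge22\eta. \tag{5}$$

*Discarding a formula.* Now let $\varphi_1,\dots,\varphi_M$ be arbitrary restrictions of $\varphi$. Run the algorithm $|\varphi|/\eta$ times on their instance. Treat a run that exceeds its time or seed bound as returning $\emptyset$.

If some output is a witness, declare $\varphi$ satisfiable, which is correct. Otherwise, since each output meets at most $\eta M$ of the sets $V_j$, some $V_j$ is met in at most a fraction $\eta$ of the runs. Discard $\varphi_j$.

This step can lose the last satisfiable formula only if exactly one of the $M$ formulas is satisfiable. By (5), it never does so for a deterministic algorithm. For a randomized one, it does so with probability at most $e^{-|\varphi|}$, by the Chernoff bound.

*Deciding $\varphi$.* Start with the list $(\varphi)$. For each variable in turn, replace every formula in the list by its two restrictions on that variable. Then, while the list has at least $M$ members, apply the discarding step to $M$ of them. At the end all variables are fixed, and we accept if some remaining assignment satisfies $\varphi$.

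There are at most $2M|\varphi|$ discarding steps, and an unsatisfiable formula is never accepted. Thus SAT is in P for a deterministic algorithm, and in RP for a randomized one. ∎

## Appendix C. Proof of Theorem 4

*The switch system.* By the usual encoding of circuits, there is a CNF formula in $x_1,\dots,x_m$ and auxiliary variables such that $\mathbf 1_I$ extends to a satisfying assignment exactly when $I\notin\mathcal F$. Add new variables $y_i$ and the clauses $x_i\vee y_i$ for $i\in[m]$. Each occurrence of a literal is a switch.

- The graph $C$ is a chain from $c_0$ to $z$ with one link per clause. A link consists of parallel edges labelled by the occurrences in that clause.
- For each variable $w$ other than the $y_i$, the graph $A$ has a node $a_w$. Each positive occurrence of $w$ labels an edge $(s_0,a_w)$, and each negative occurrence labels an edge $(a_w,a)$. The single occurrence of $y_i$ labels $(s_i,d)$.

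Every $I\in\mathcal F$ is $0$-safe. To see this, let $X$ be quiet with $\pi(X)>0$. Then $X$ contains an occurrence from every clause and no two opposite literals. So some satisfying assignment makes all literals in $X$ true. The set $I'=\{i:x_i=1\}$ is not in $\mathcal F$, so there is some $i\in I\setminus I'$. The clause $x_i\vee y_i$ then forces $y_i\in X$, which means $i\in Y(X)$.

Conversely, let $I\notin\mathcal F$. Extend $\mathbf 1_I$ to a satisfying assignment with $y_i=1-x_i$. Its true occurrences form a quiet set $X$ with $\pi(X)=1$ and $Y(X)=[m]\setminus I$. This set is nonempty because $[m]\in\mathcal F$.

*The instance.* Let $P=\lceil40m/\varepsilon^2\rceil$ and $\eta=1/P$, and build the gate of Lemma 2 with $N=qP$.

Replace each bundle edge by a path of $\ell$ edges with intervals $[1-\varepsilon,1]$. Between its ends, this path acts as one edge with interval $[(1-\varepsilon)^\ell,1]$. So part (a) of the lemma still holds. For a polynomially large $\ell$, replacing the zeros of $\theta_X$ by $(1-\varepsilon)^\ell$ changes the probabilities in parts (b) and (c) by at most $\eta$.

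Take $P$ copies of this gate that share their entry nodes. Let $n_0$ be the number of nodes so far, and put $W=Pn_0$. Add edges of probability 1:

- from each $s_i$ to $s_0$;
- from $s_0$ to a base of $\lceil\varepsilon W/4\rceil$ new leaves;
- from each output to its own block of $\eta W$ new leaves.

Any node other than an entry node reaches at most one block.

*The robust ratio.* Let $|S|\le m$ and $I=\{i\in[m]:s_i\in S\}$.

If $I\in\mathcal F$, then $S$ reaches $s_0$, so $\sigma_\theta(S)\ge\varepsilon W/4$. By Lemma 2(a), all entry nodes together reach in expectation at most $\eta W$ leaves that $S$ does not. Hence, for every $\theta$,
$$\mathrm{OPT}_\theta-\sigma_\theta(S)\le\eta W+k\eta W+n_0\le3m\eta W\le\varepsilon\,\sigma_\theta(S).$$
This gives $g(\Theta,S)\ge1-\varepsilon$.

If $I\notin\mathcal F$, use the modified vector $\theta_X$ in every gate, with $X$ as above. An input outside $I$ has spread at least $(1-2\eta)W\ge W/2$. On the other hand,
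$$\sigma(S)\le\lceil\varepsilon W/4\rceil+2\eta W+m\eta W+n_0\le\varepsilon W/2.$$
This gives $g(\Theta,S)\le\varepsilon$. ∎

## Appendix D. Proof of Theorem 9

*The instance.* For an integer $D\ge2$, let $\eta=1/(2D)$ and $N=2^D$, and let $q=\mathrm{poly}(|\varphi|,D)$ be given by Lemma 3. Choose $D=O(\log|\varphi|)$ so that $N^\varepsilon\ge(20kDq)^2$. In particular, $N\ge q$. Put $w=qN$.

Take $k+1$ disjoint complete binary trees of height $D$ and a node $s_0$. Replace each tree edge, from a parent $x$ to a child $y$, by a $\varphi$-gate with input $x$, output $y$ and guard $s_0$. Using edges of probability 1, attach $w$ new leaves to every tree node and $9kw$ new leaves to $s_0$.

The *territory* of a tree node consists of the node, its attached leaves, and the interior nodes of the gates for which it is the input. It has at most $4w$ nodes. Each tree has fewer than $2N$ nodes, so $N\le n\le26kqN^2$. The graph is acyclic, and its paths have at most $11D+1=O(\log n)$ edges.

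*The unsatisfiable case.* Fix $\theta$, a tree node $x$, and a descendant $y$ that is $j$ levels below $x$. Suppose that $x$ reaches $y$ and $s_0$ does not. Then in each of the $j$ gates between them, the input reaches the output and the guard does not. These gates are independent, so by Lemma 3(a) this has probability at most $\eta^j$.

The node $x$ can enter the territory of $y$ only through $y$. So the expected number of nodes reached by $x$ and not by $s_0$ is at most
$$4w\sum_{j\ge0}(2\eta)^j\le8w.$$
An interior node of a gate can leave it only through the output, so for such a node the bound is $9w$. For an attached leaf it is 1. Therefore
$$\mathrm{OPT}_\theta\le\sigma_\theta(s_0)+9kw\le2\sigma_\theta(s_0).$$

*The satisfiable case.* Let $|S|\le k$. Some tree has no seed in any of its territories. Make its gates active, and set all other gates to their lower endpoints. The root of this tree reaches each of its $N$ bottom nodes with probability at least $1-D\eta=1/2$. So $\mathrm{OPT}_\theta\ge Nw/2$.

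By Lemma 3(c), a seed other than $s_0$ reaches at most two territories, and hence at most $8w$ nodes. The nodes reached by $s_0$ fall into three groups.

- The node $s_0$ and its own leaves number at most $10kw$.
- Within each gate, $s_0$ reaches at most $q$ nodes in expectation without passing through the input. Over all gates this is at most $2(k+1)Nq\le4kw$.
- Every other reached node lies in the territory of a tree node that $s_0$ reaches. This can happen only in the active tree, where each tree node is reached with probability at most $Dq/N$. These territories contribute at most $2N\cdot(Dq/N)\cdot4w=8Dqw$.

Altogether $\sigma_\theta(S)\le22kw+8Dqw\le30kDqw$. Using $N\ge\sqrt{n/(26kq)}$ and the choice of $D$,
$$g(\Theta,S)\le\frac{60kDq}N\le\frac{(20kDq)^2}{\sqrt n}\le n^{-1/2+\varepsilon}.\qquad∎$$
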